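# The Price of Augmentation in Controller Synthesis from Noisy Input-Output Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Bisoffi, De Persis and Monshizadeh stabilize a linear plant of order $n$, with $p$ outputs and observability index $\ell$, through a linear matrix inequality built from noisy input-output data. When $r=p\ell-n>0$, they first connect an artificial system of order $r$ in parallel with the plant. We ask how much noise tolerance this step costs. For known $n,\ell$ and a spectral-norm noise bound, we derive a data-dependent ceiling on the tolerance, which is exact when $r=0$. We construct plants with $r=1$ and well-conditioned data on which every artificial system, with the noise bound enlarged as that design requires, misses the ceiling by a factor $e^{\Omega(\sqrt\ell)}$. We then replace the artificial system by $r$ artificial columns of the data matrix. Columns computed from one singular value decomposition always come within a factor $12\sqrt\ell$ of the ceiling, and the best columns come within $5\sqrt{1+\min\{r,\ell\}}$. For $1\le r\le \ell/8$, the latter factor is worst-case optimal up to a constant.

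*Key words:* data-based control, output feedback, measurement noise, linear matrix inequalities

## 1 Introduction

A common way to design an output-feedback controller from data is to treat the last $\ell$ inputs and outputs as a state [2]. When $p\ell>n$, this state is confined to a subspace of codimension $r=p\ell-n$, and the usual excitation conditions cannot hold. The remedy of [1] is to supply the missing dimensions with an artificial system, connected in parallel with the plant. The artificial system must make an augmented observability matrix nonsingular, and is otherwise left to the designer.

With noisy data, nonsingularity is not enough: the choice also decides how much noise the design tolerates. This paper asks what the augmentation costs when that choice is made as well as possible.

*Related works:*
Other methods for $p\ell>n$ remove the redundant coordinates, by selecting rows of the data matrix [3] or by projecting on its range [4,5]. The syntheses in [4,5] are nonconservative for disturbances entering the system equations, which differ from the errors on both inputs and outputs considered in [1]. Following [3], the authors of [5] note that it is unclear how to construct the artificial system.

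A third approach keeps the redundant state and selects one of its many models. The minimum-norm model has stable nonminimal modes [6,7], and this persists under sufficiently small noise [7]. For input-state data, [8] bounds the tolerable noise through the singular values of a data pencil. To our knowledge, none of these works quantifies the tolerance lost to the redundancy of the state.

*Contribution and proposed approach:*
We first express the noise tolerance of the linear matrix inequality (LMI) of [1] through the smallest singular value of a projected data matrix. Skipping $r$ singular values in this formula gives a number $\mu$ that no artificial system can exceed by more than a factor $\sqrt2$.

We then show that the parallel connection can fall short of $\mu$ by a superpolynomial factor, whichever artificial system is used. This happens even when a single state is missing.

Finally, we append $r$ columns to the data matrix instead. The LMI keeps its size and its stability guarantee, and the loss is at most of order $\sqrt{\min\{r,\ell\}}$. An example shows that this order is sharp for $r\le\ell/8$.

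*Outline:*
Section 2 collects preliminaries and Section 3 states the problem. Section 4 contains the results. Section 5 gives the plants behind the lower bounds.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\sigma_j$ for the $j$-th largest singular value. Real subspaces are identified with their complexifications. The orthogonal projector on a subspace $\mathcal X$ is $\pi_{\mathcal X}$.

### 2.2 Windows and controllers

Let $u(t)\in\mathbb C^m$, $y(t)\in\mathbb C^p$ and $h:=(p+m)\ell$. The *window* of a signal is $w=(\xi,y(\ell))\in\mathbb C^{h+p}$, where
$$\xi=(y(0),\dots,y(\ell-1),u(0),\dots,u(\ell-1)).$$
Let $F,L,B$ be the shift matrices for which $F\xi+Ly(\ell)+Bu(\ell)$ is the same stack one step later. Put $E_0:=[I_h\ \ 0]$ and $E_1:=[F\ \ L]$. Then $F^\ell=0$ and $E_1E_1^\top=I-BB^\top$.

For $z\neq0$, let $\Lambda(z)(y,u)$ be the window of $t\mapsto z^{t-\ell}(y,u)$. If $y$ is the last block of $w$, then
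$$(zE_0-E_1)w=Bu\iff w=\Lambda(z)(y,u).\tag{1}$$

A *controller* $\Sigma$ is a real minimal system $\chi^+=A_c\chi+B_cy$, $u=C_c\chi$, of any order. The windows of its exponential trajectories form the subspace
$$\mathcal K_\Sigma(z):=\{\Lambda(z)(y,C_c\chi):\ z\chi=A_c\chi+B_cy\}.$$
By minimality, $\mathcal K_\Sigma(z)$ has dimension $p$ and is continuous in $z\ne0$. It tends to $\ker E_0$ as $z\to\infty$. For a real matrix $V$ with $h+p$ rows, define
$$\mu_j(V):=\sup_\Sigma\ \inf_{|z|\ge1}\ \sigma_j\big(\pi_{\mathcal K_\Sigma(z)^\perp}V\big).\tag{2}$$
Letting $z\to\infty$ gives $\mu_j(V)\le\sigma_j(E_0V)$.

### 2.3 Two known results

**Fact 1** [9]. For real matrices $A,M,N$, the matrix $A_\Upsilon=A+M\Upsilon N$ is Schur for all complex $\|\Upsilon\|\le1$ if and only if some real $P\succ0$ satisfies $A_\Upsilon PA_\Upsilon^\top\prec P$ for all real $\|\Upsilon\|\le1$.

**Fact 2** [10]. For each $s\ge1$ there is a polynomial $\phi$ of degree at most $s$ with $\phi(0)=1$, $\phi(1)=0$ and
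$$\max_{|x|\le1}|\phi(x)|\le\Big(\cos\frac{\pi}{2(s+1)}\Big)^{-(s+1)}\le4^{1/(s+1)}.$$
Taking real parts of its coefficients, we may assume $\phi$ real.

## 3 Problem formulation

Consider the unknown plant $x^+=A^\star x+B^\star u$, $y=C^\star x$, with $x\in\mathbb R^n$. The next assumption holds throughout.

**Assumption 1.** The plant is observable, and its order $n$ and observability index $\ell$ are known. The data matrix is $W=S+\Delta$, where the columns of $S$ are windows of the plant, from one or several experiments, and $\|\Delta\|\le\epsilon$ for a known $\epsilon>0$.

This is the noise bound $\Theta=\epsilon^2I$ of [1], and $\Psi_0:=E_0W$ is the matrix of the same name there. Set
$$r:=p\ell-n,\qquad d:=h-r=n+m\ell.$$
The windows of the plant form a subspace $\mathcal W$ of dimension $d$, which $E_0$ maps bijectively onto a subspace $\mathcal W_0$. Both $\operatorname{im}B$ and $E_1\mathcal W$ lie in $\mathcal W_0$.

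For a real matrix $V$ with $h+p$ rows, write
$$N:=VV^\top-\epsilon^2I=:\begin{bmatrix}\mathscr A&-\mathscr B^\top\\-\mathscr B&\mathscr C\end{bmatrix},\qquad \mathcal C:=\{Z\in\mathbb R^{p\times h}:[-Z\ \ I]\,N\,[-Z\ \ I]^\top\preceq0\}.$$
The LMI of [1], in the variables $P$ and $Y$, is
$$\begin{bmatrix}-P-L\mathscr CL^\top&FP+BY&L\mathscr B\\ \star&-P&-P\\ \star&\star&-\mathscr A\end{bmatrix}\prec0.\tag{3}$$
It forces $\mathscr A\succ0$ and returns the gain $K=YP^{-1}$. We call $(V,\epsilon)$ *successful* if $\mathcal C\ne\emptyset$ and (3) is feasible.

**Fact 3** [1, Lemmas 5 and 6]. Let $\mathscr A\succ0$ and $\mathcal C\neq\emptyset$. Put $\mathscr Z=-\mathscr B\mathscr A^{-1}$ and $\mathscr Q=\mathscr B\mathscr A^{-1}\mathscr B^\top-\mathscr C$. Then $\mathscr Q\succeq0$ and
$$\mathcal C=\{\mathscr Z+\mathscr Q^{1/2}\Upsilon\mathscr A^{-1/2}:\ \Upsilon\text{ real},\ \|\Upsilon\|\le1\}.$$
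Moreover, (3) is feasible if and only if some $K$ and $P\succ0$ satisfy
$$(F+LZ+BK)P(F+LZ+BK)^\top\prec P\qquad\forall Z\in\mathcal C,\tag{4}$$
and the gain returned by (3) is such a $K$.

If $r>0$, then $\sigma_h(\Psi_0)\le\epsilon$, so $(W,\epsilon)$ is never successful. We compare two remedies.

*The parallel design* [1]. Simulate a real system $x_a^+=A_ax_a+B_au$ of order $r$ on the recorded input, from arbitrary initial states, and add $C_ax_a$ to the recorded output. The data matrix becomes
$$W^a=JW+O_aX_a=J(W+O_aX_a).\tag{5}$$
Here $X_a$ collects the values of $x_a$ at the start of each window, and $O_ax_a$ is the window of the free response. The invertible matrix $J$ adds the forced response to the output entries of a window. Thus
$$\|J\|\le1+\gamma,\qquad\gamma:=\sum_{t=0}^{\ell-1}\|C_aA_a^tB_a\|.$$
Input noise leaks into the augmented output, so the noise bound must be enlarged. The design *succeeds* if $(W^a,\epsilon_a)$ is successful for some
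$$\epsilon_a\ge(1+\gamma)\,\epsilon/\sqrt2.\tag{6}$$

**Remark 1.** With equal amplitude bounds on input and output noise, the rule in [1, Remarks 2 and 3] gives $\epsilon_a^2/\epsilon^2\ge(1+\gamma)^2(\ell+1)/(2\ell+1)$, which implies (6). That rule requires $\|A_a\|<1$, whereas we allow any $A_a$.

*The padded design.* Choose $G\in\mathbb R^{(h+p)\times r}$. The design *succeeds* if $([W\ \ G],\epsilon)$ is successful.

**Problem 1.** Determine how large $\epsilon$ can be for each design, and how to choose the augmentation.

## 4 Results

### 4.1 A ceiling on the noise tolerance

Let $M_K(z):=zE_0-E_1-BKE_0$. The first lemma turns (3) into a condition on singular values.

**Lemma 1.** Let $\mathcal C\ne\emptyset$.

(a) If (3) returns $K$, then $|V^\top v|>\epsilon|v|$ for all $|z|\ge1$ and all nonzero $v\perp\ker M_K(z)$.

(b) If $\mu_h(V)>\epsilon$, then (3) is feasible.

*Proof.* See Appendix A. □

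Either augmentation can hide at most $r$ directions from this condition.

**Lemma 2.** Suppose that one of the designs succeeds. Let $\epsilon'=\epsilon$ for the padded design and $\epsilon'=\epsilon/\sqrt2$ for the parallel one. There are a controller $\Sigma$ and a real matrix $G$ with $r$ columns such that $\operatorname{rank}[W\ \ G]\ge h$ and, for each $|z|\ge1$,
$$|W^\top v|\ge\epsilon'|v|\quad\text{on some $d$-dimensional subspace of }(\mathcal K_\Sigma(z)+\operatorname{im}G)^\perp.$$

*Proof.* See Appendix B. □

We define the *ceiling* as $\mu:=\mu_d(W)$. It depends only on the recorded data and on $m,p,n,\ell$.

**Theorem 1.** The padded design can succeed only if $\epsilon\le\mu$, and the parallel design only if $\epsilon\le\sqrt2\,\mu$. If $r=0$, then $(W,\epsilon)$ is successful whenever $\epsilon<\mu$.

*Proof.* The first two claims follow from Lemma 2 and the max-min characterization of $\sigma_d$. If $r=0$, then $d=h$ and $\mathcal C$ contains the true parameter, so Lemma 1(b) applies. □

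### 4.2 Stabilization by padding

The appended columns need not be trajectories of any known system. The guarantee of [1] nevertheless holds for them.

**Proposition 1.** Let $V=[W\ \ G]$, with $G$ any real matrix with $r$ columns. If $\mathscr A\succ0$, then $\mathcal C\neq\emptyset$. If (3) returns $K$, the plant in feedback with
$$\chi^+=(F+BK)\chi+Ly,\qquad u=K\chi$$
is asymptotically stable.

*Proof.* Since $V-[S\ \ G]$ has norm at most $\epsilon$, the inequality $\mathscr A\succ0$ makes $E_0[S\ \ G]$ surjective. The space $\mathcal W+\operatorname{im}G$ has dimension at most $h$, so it is the graph of some $Z$. Then $[-Z\ \ I]V=[-Z\ \ I][\Delta\ \ 0]$, and hence $Z\in\mathcal C$.

For $t\ge\ell$, the controller state is the stack of the last $\ell$ samples. Thus $y=Z\chi$ and $\chi^+=(F+LZ+BK)\chi$. By (4), $\chi\to0$, and by observability $x\to0$. □

### 4.3 Choice of the columns

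Let $r\ge1$, and let the columns of $Q\in\mathbb R^{h\times r}$ be an orthonormal basis of $\mathcal W_0^\perp$. For $|z|\ge1$, set
$$\mathcal N(z):=\operatorname{im}\,(zE_0-E_1)^*Q.$$
This space has dimension $r$, because $zI-F$ is invertible. It is orthogonal to $\mathcal W$ and, by (1), to every $\mathcal K_\Sigma(z)$. So $\mathcal N(z)$ consists of directions that the plant never excites and that Lemma 1 nevertheless tests. The columns must cover them for all $z$ at once.

We say that a real matrix $G_0$ with $r$ columns is *$\beta$-covering*, with $0<\beta\le1$, if $\|G_0\|\le1$ and
$$|G_0^\top\nu|\ge\beta|\nu|\qquad\forall\nu\in\mathcal N(z),\ |z|\ge1.$$

**Lemma 3.** If $G_0$ is $\beta$-covering, $\kappa\ge\mu$ and $\epsilon\le\beta\mu/5$, then the padded design succeeds with $G=\kappa G_0$.

*Proof.* See Appendix C. □

Let $\hat Q$ be an orthonormal basis of the orthogonal complement of the $d$ leading left singular vectors of $\Psi_0$. Let $\Omega$ be the diagonal matrix that multiplies the entries $y(t),u(t)$ of $\xi$ by $\omega_t:=1-t/(2\ell)$.

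**Lemma 4.**

(a) If $\epsilon\le\sigma_d(\Psi_0)/(12\sqrt\ell)$, then $E_0^\top\Omega\hat Q$ is $\beta$-covering with $\beta=5/(12\sqrt\ell)$.

(b) There is always a $\beta$-covering matrix with $\beta=(1+\min\{r,\ell\})^{-1/2}$.

*Proof.* See Appendix D. □

**Theorem 2.** Let $r\ge1$.

(a) If $\epsilon\le\mu/(12\sqrt\ell)$, the padded design succeeds with
$$G=\sigma_d(\Psi_0)\begin{bmatrix}\Omega\hat Q\\0\end{bmatrix}.\tag{7}$$

(b) If $\epsilon\le\mu/\big(5\sqrt{1+\min\{r,\ell\}}\big)$, it succeeds for some $G$.

*Proof.* Combine Lemmas 3 and 4, with $\kappa=\sigma_d(\Psi_0)\ge\mu$. □

Using (7) does not require knowing $\mu$. It amounts to adding $\sigma_d(\Psi_0)^2\,\Omega\hat Q\hat Q^\top\Omega$ to the block $\mathscr A$ of (3), and changing nothing else.

**Remark 2.** For exact data and $\Omega=I$, the padding selects the minimum-norm $Z$, the kind of model studied in [6,7]. The taper $\Omega$ yields the factor $\sqrt\ell$ in our proof. The matrix in (b) comes from a Riccati equation, in the spirit of [11]. It can be built from any observable plant of order $n$ and index $\ell$ that explains the data, but we give no efficient way to find such a plant.

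### 4.4 Lower bounds

The next two results use records in which the noise happens to vanish. Such a record is admissible for every $\epsilon$, since the designer knows only the bound.

**Theorem 3.** For each integer $s\ge3$ there is a minimal plant with $m=p=2$, $\ell=4s^2+1$ and $r=1$ such that, for every noise-free $W$:

(a) $\mu\ge\sigma_d(W)/(11\sqrt\ell)$;

(b) for every artificial system and all its initial states, the parallel design can succeed only if $\epsilon\le7\cdot2^{-s}\|W\|$.

Moreover, a single experiment gives $1/11\le\sigma_d(W)\le\|W\|\le7$, and the input rows of this $W$ have least singular value at least $1/66$.

*Proof.* The plant is (8) below. See Appendix E. □

On this experiment, the parallel design needs $\epsilon\le49\cdot2^{-\sqrt{\ell-1}/2}$, whereas (7) works for all $\epsilon\le1/(1452\,\ell)$. The separation is asymptotic, and we have not optimized the constants.

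**Theorem 4.** For all integers $1\le r\le\ell/8$, there are a minimal plant with $m=1$, $p=2$, $n=2\ell-r$, and a noise-free $W$ from $d$ experiments, such that $\mu>0$ and neither design can succeed when $\epsilon>9\mu/\sqrt r$.

*Proof.* The plant is (9) below. See Appendix F. □

Hence the factor in Theorem 2(b) has the optimal order in this range. Taking $r=\lfloor\ell/8\rfloor$ shows that the factor in Theorem 2(a) has the optimal order among bounds that depend on $\ell$ alone.

## 5 Examples

Both plants are taken in observer form, so their observability indices are the lags of their equations. They are controllable because the polynomial matrices of these equations have full row rank at every point of $\mathbb C$.

### 5.1 A plant that defeats every artificial system

Take $\phi$ from Fact 2 and write $f(x):=\phi(x)^s=1-\sum_{i=1}^{s^2}f_ix^i$. With $\ell=4s^2+1$, consider
$$\begin{aligned}y_1(t)&=u_1(t-\ell),\\ y_2(t)&=\sum_if_i\big[y_2(t-2i)+u_1(t-2i+1)\big]+u_2(t-\ell+1).\end{aligned}\tag{8}$$
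The lags are $\ell$ and $\ell-1$, so $r=1$. The second equation has characteristic polynomial $D(z):=z^{\ell-1}f(z^{-2})$.

This monic polynomial is at most $4$ in modulus on the unit circle, yet at most $4\cdot2^{-s}$ on the whole interval $[-1,1]$. Polynomials of this kind are known from [12]. The free response of a scalar artificial system is a real exponential. If it decays, it therefore almost solves the plant's own equation and adds almost no new direction to the data.

### 5.2 A plant that limits every padding

With $k=\ell-r$ and $\theta=\ell^{-1/2}$, consider
$$y_1(t+\ell)=u(t),\qquad y_2(t+k)=y_2(t)+\theta u(t+1).\tag{9}$$
Let the columns of $W$ be an orthonormal basis of $\mathcal W$. This plant has $k$ weakly controllable modes on the unit circle. Their windows are nearly orthogonal, so $r$ columns cannot be adapted to all of them.

## 6 Conclusion

The parallel connection can cost a superpolynomial factor in noise tolerance, however the artificial system is chosen. Appending columns to the data costs at most a factor of order $\sqrt{\min\{r,\ell\}}$, which is sharp for $r\le\ell/8$, and an explicit choice costs at most $12\sqrt\ell$.

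The ceiling concerns these two designs under a spectral-norm noise bound. We do not claim that it limits methods exploiting, for instance, the Hankel structure of the noise. Computing the columns of Theorem 2(b) efficiently from noisy data remains open.

## A Proof of Lemma 1

When $\mathscr A\succ0$,
$$N=\begin{bmatrix}I\\\mathscr Z\end{bmatrix}\mathscr A\begin{bmatrix}I\\\mathscr Z\end{bmatrix}^\top-\begin{bmatrix}0&0\\0&\mathscr Q\end{bmatrix}.$$

(a) Let $\hat A=F+L\mathscr Z+BK$ and $v=M_K(z)^*\eta\neq0$. Then
$$v^*Nv=|\mathscr A^{1/2}(zI-\hat A)^*\eta|^2-|\mathscr Q^{1/2}L^\top\eta|^2.$$
If this is nonpositive, some complex $\|\Upsilon\|\le1$ satisfies $\eta^*(zI-\hat A)\mathscr A^{1/2}=\eta^*L\mathscr Q^{1/2}\Upsilon$. Then $z$ is an eigenvalue of $\hat A+L\mathscr Q^{1/2}\Upsilon\mathscr A^{-1/2}$, contradicting Facts 1 and 3.

(b) We have $\mathscr A\succ0$ because $\sigma_h(E_0V)\ge\mu_h(V)>\epsilon$. Choose $\Sigma$ such that $N$ is positive definite on $\mathcal K_\Sigma(z)^\perp$ for all $|z|\ge1$. For complex $\|\Upsilon\|\le1$, put $Z=\mathscr Z+\mathscr Q^{1/2}\Upsilon\mathscr A^{-1/2}$ and
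$$\mathcal A_Z=\begin{bmatrix}F+LZ&BC_c\\B_cZ&A_c\end{bmatrix}.$$

Suppose that $(\xi,\chi)$ is an eigenvector of $\mathcal A_Z$ for some $|z|\ge1$. Observability of $\Sigma$ gives $\xi\ne0$, and (1) gives $(\xi,Z\xi)\in\mathcal K_\Sigma(z)$. The graph of $Z$ and $\mathcal K_\Sigma(z)$ thus intersect nontrivially. Their dimensions are $h$ and $p$, so some $v\neq0$ is orthogonal to both. Writing $v=[-Z\ \ I]^*\eta$, we get
$$v^*Nv=\eta^*\big((Z-\mathscr Z)\mathscr A(Z-\mathscr Z)^*-\mathscr Q\big)\eta\le0,$$
a contradiction. Hence $\mathcal A_Z$ is Schur.

By Fact 1, some $\mathcal P\succ0$ satisfies $\mathcal A_Z\mathcal P\mathcal A_Z^\top\prec\mathcal P$ for all $Z\in\mathcal C$. We pass to a static gain in the standard way. With $R=\mathcal P_{21}\mathcal P_{11}^{-1}$, a Schur complement gives
$$\mathcal P\succeq\begin{bmatrix}I\\R\end{bmatrix}\mathcal P_{11}\begin{bmatrix}I\\R\end{bmatrix}^\top.$$
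The upper left block of the Lyapunov inequality then yields (4), with $P=\mathcal P_{11}$ and $K=C_cR$. □

## B Proof of Lemma 2

It suffices to treat all but finitely many $z$. The others follow from continuity of $\mathcal K_\Sigma$ and compactness of the Grassmannian. Note that $(\mathcal K_\Sigma(z)+\operatorname{im}G)^\perp$ has dimension at least $d$. In both cases below, the rank claim follows from $\mathscr A\succ0$.

*Padded design.* Let $\Sigma$ be a minimal realization of $K(zI-F-BK)^{-1}L$. By (1), $\mathcal K_\Sigma(z)=\ker M_K(z)$ unless $z$ is an eigenvalue of $F+BK$. For $v\perp\operatorname{im}G$ we have $|V^\top v|=|W^\top v|$, so Lemma 1(a) gives the claim.

*Parallel design.* Take $G=O_a$, and let $\Sigma$ be a minimal realization of
$$x_a^+=A_ax_a+B_au,\qquad\chi^+=(F+BK)\chi+L(y+C_ax_a),\qquad u=K\chi.$$
Exclude the eigenvalues of $A_a$ and those of this interconnection.

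An element of $\ker M_K(z)$ has the form $w^a=\Lambda(z)(y^a,u)$ with $u=KE_0w^a$. Set
$$x_a=(zI-A_a)^{-1}B_au,\qquad y=y^a-C_ax_a,\qquad\chi=E_0w^a.$$
These define an exponential trajectory of the interconnection, so $\Lambda(z)(y,u)\in\mathcal K_\Sigma(z)$. As in (5), it follows that $w^a\in J(\mathcal K_\Sigma(z)+\operatorname{im}O_a)$.

Now let $v\perp\mathcal K_\Sigma(z)+\operatorname{im}O_a$. Then $J^{-\top}v\perp\ker M_K(z)$, so (5), Lemma 1(a) and (6) give
$$|W^\top v|=|W^{a\top}J^{-\top}v|\ge\epsilon_a|v|/\|J\|\ge\epsilon|v|/\sqrt2.\qquad\square$$

## C Proof of Lemma 3

Choose $\Sigma$ for which the infimum defining $\mu$ is at least $0.95\mu$. Fix $|z|\ge1$ and put $\Pi=\pi_{\mathcal K_\Sigma(z)^\perp}$. Then $\sigma_d(\Pi S)\ge0.95\mu-\epsilon\ge0.75\mu$. The range of $\Pi S$ therefore has dimension $d$. It is orthogonal to $\mathcal N(z)$, so it is the orthogonal complement of $\mathcal N(z)$ in $\mathcal K_\Sigma(z)^\perp$.

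Split a unit vector $v\in\mathcal K_\Sigma(z)^\perp$ as $\nu+v'$ along these two spaces, and let $\tau=|v'|$. Then
$$|W^\top v|\ge0.75\mu\tau-\epsilon,\qquad|G^\top v|\ge\kappa\big(\beta\sqrt{1-\tau^2}-\tau\big).$$
If $\tau\ge0.55\beta$, the first bound is at least $0.21\beta\mu$. Otherwise the second is at least $0.28\beta\mu$. Hence $\mu_h([W\ \ G])\ge0.21\beta\mu>\epsilon$.

In particular $\mathscr A\succ0$, so $\mathcal C\neq\emptyset$ by Proposition 1. Lemma 1(b) concludes the proof. □

## D Proof of Lemma 4

(a) Every $\nu\in\mathcal N(z)$ equals $(E_0-\zeta E_1)^\top\eta$, with $\eta\in\operatorname{im}Q$ and $\zeta=1/\bar z$. Let $\eta_t$ and $\nu_t$ be the parts at time $t$, with $\eta_{-1}=\eta_\ell=0$. Since $B^\top\eta=0$, we have $\nu_t=\eta_t-\zeta\eta_{t-1}$ for $0\le t\le\ell$. Therefore
$$2\operatorname{Re}\nu_t^*\eta_t=|\nu_t|^2+|\eta_t|^2-|\zeta|^2|\eta_{t-1}|^2.$$
Multiply by $\omega_t$ and sum over $0\le t\le\ell$. Using $\omega_t\ge1/2$, $\omega_t-\omega_{t+1}=1/(2\ell)$ and $|\zeta|\le1$, we obtain
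$$2\operatorname{Re}\nu^*E_0^\top\Omega\eta\ge\frac{|\nu|^2}{2}+\frac{|\eta|^2}{2\ell}\ge\frac{|\nu||\eta|}{\sqrt\ell}.$$

Next, $S^\top E_0^\top\eta=0$ gives $|\Psi_0^\top\eta|\le\epsilon|\eta|$. Hence
$$|\eta-\hat Q\hat Q^\top\eta|\le\frac{\epsilon|\eta|}{\sigma_d(\Psi_0)}\le\frac{|\eta|}{12\sqrt\ell}.$$
With $G_0=E_0^\top\Omega\hat Q$, which has norm at most one,
$$|G_0^\top\nu|\,|\eta|\ge|\nu^*G_0\hat Q^\top\eta|\ge\Big(\frac12-\frac1{12}\Big)\frac{|\nu||\eta|}{\sqrt\ell}.$$

(b) The matrices $U_i:=E_i^\top Q$ have orthonormal columns. Consider the linear-quadratic problem
$$x^\top Rx:=\min\Big\{\sum_{t\ge0}|w_t|^2:\ U_0^\top w_0=x,\ \ U_0^\top w_{t+1}=U_1^\top w_t\Big\}.$$
The sequence $w_t=E_0^\top F^tQx$ is admissible, so $0\preceq R\preceq\ell I$. By Bellman's equation,
$$\Phi:=I+U_1RU_1^\top-U_0RU_0^\top\succeq0,$$
and for each $x$ there is a null vector $w$ of $\Phi$ with $U_0^\top w=x$.

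Since $\Phi\succeq I$ on $\ker U_0^\top$, at most $r$ eigenvalues of $\Phi$ are below one. Thus exactly $r$ eigenvalues vanish and the others are at least one. As $\operatorname{tr}\Phi=h+p$, their excesses over one sum to $r$. Together with $R\preceq\ell I$, this gives
$$\|\Phi\|\le1+\min\{r,\ell\}=\beta^{-2}.$$

Let $G_0$ be an orthonormal basis of $\ker\Phi$. If $w\perp\mathcal N(z)$, then $U_1^\top w=zU_0^\top w$. For $|z|\ge1$ it follows that
$$|w|^2\le w^*\Phi w\le\beta^{-2}\operatorname{dist}(w,\operatorname{im}G_0)^2.$$
The smallest angle between $\mathcal N(z)^\perp$ and $\operatorname{im}G_0$ thus has sine at least $\beta$. So $|\pi_{\mathcal N(z)}g|\ge\beta|g|$ on $\operatorname{im}G_0$. Both $\mathcal N(z)$ and $\operatorname{im}G_0$ have dimension $r$, so the adjoint map obeys the same lower bound, which is the claim. □

## E Proof of Theorem 3

On the unit disk $|f|\le4$, so $1+\sum f_i^2\le16$. Let $\eta\in\mathbb R^h$ be the coefficient vector of the second equation of (8) at $t=\ell-1$. It spans $\mathcal W_0^\perp$, and $|\eta|^2\le32$. Its output part $\eta_y$ lists the coefficients of $D$ in the second channel, so $1\le|\eta_y|\le4$.

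*Step 1: part (a).* Use the controller $u_1(t)=-y_2(t-1)$, $u_2=0$. Let $w\in\mathcal K_\Sigma(z)$ with $|z|\ge1$, and put $\delta=\operatorname{dist}(w,\mathcal W)$. At $t=\ell$, the residuals of (8) are $y_1(\ell)-u_1(0)$ and $y_2(\ell)$. They are bounded by $\sqrt2\,\delta$ and $4\sqrt2\,\delta$.

Moduli along $w$ are nondecreasing in time, and $|u_1(t)|\le|y_2(\ell)|$. Thus $|y_1(\ell)|\le5\sqrt2\,\delta$ and
$$|w|^2\le(\ell+1)(50+32+32)\delta^2\le121\,\ell\,\delta^2.$$
The smallest angle between $\mathcal K_\Sigma(z)$ and $\mathcal W$ therefore has sine at least $1/(11\sqrt\ell)$, which gives (a).

*Step 2: $D$ is small on the real line.* Let $M=\max_{|x|\le1}|\phi(x)|$, so that $M^s\le4$. Bernstein's inequality and the maximum principle give $|\phi'(x)|\le sM\max\{1,|x|\}^{s-1}$. Integrating from $1$,
$$|\phi(x)|\le M/2\quad\text{for }1-\tfrac1{2s}\le x\le1,\qquad x^{-2s}|\phi(x)|\le M\frac{x^s-1}{x^{2s}}\le M/4\quad\text{for }x\ge1.$$
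Put $x=a^{-2}$, and note that $D(0)=0$. For real $a$ with $a^2\le(1-\frac1{2s})^{-1}$, we obtain
$$|D(a)|\le4\cdot2^{-s}\max\{1,|a|\}^{\ell-1}.\tag{10}$$

*Step 3: part (b) for $a^2\le(1-\frac1{2s})^{-1}$, where $a:=A_a$.* Let $o$ be the unit vector along $E_0O_a$, or $o=0$ if $C_a=0$. By (10), $|\eta^\top o|\le4\cdot2^{-s}\le1/2$. Set
$$v=J^{-\top}E_0^\top\big(\eta-(\eta^\top o)\,o\big).$$
The matrix $J^{-\top}$ changes only input entries. Hence $v\in\operatorname{im}E_0^\top$ and $|v|^2\ge|\eta_y|^2-(\eta^\top o)^2\ge3/4$. By (5), $|W^{a\top}v|\le4\cdot2^{-s}\|W\|$.

Now $\mathscr A\succ0$ requires $\epsilon_a|v|<|W^{a\top}v|$. Since $\epsilon\le\sqrt2\,\epsilon_a$, this gives $\epsilon\le7\cdot2^{-s}\|W\|$.

*Step 4: part (b) for the remaining $a$.* Here $|a|^{\ell-1}\ge e^s$, so $\gamma\ge e^s\|C_aB_a\|$. Take
$$v=(aE_0-E_1)^\top\eta=M_K(a)^\top\eta.$$
It annihilates $\mathcal W$, and $|v|\ge1$ because its entry at $y_2(\ell)$ is $-1$. The artificial output satisfies $y_a(t+1)-ay_a(t)=C_aB_au(t)$. So, on the augmented version of a window $w\in\mathcal W$, the functional $v^\top$ takes the value
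$$-\sum_{t=0}^{\ell-1}\eta_y(t)^\top C_aB_au(t).$$
Hence $|W^{a\top}v|\le4\|C_aB_a\|\|W\|$. Lemma 1(a) and (6) then give $C_aB_a\ne0$ and
$$\epsilon<4\sqrt2\,e^{-s}\|W\|\le7\cdot2^{-s}\|W\|.$$

*Step 5: the experiment.* In (8), the outputs can be prescribed freely, and the inputs are finite moving averages of them. Let $\Gamma$ map a square-summable output sequence on $\mathbb Z$ to the resulting window. Since $|1-f|\le5$ on the unit circle,
$$\|\Gamma\|^2\le1+1+16+25<49.$$
Starting from rest, apply the inputs that produce a unit pulse in $y_1$ and, long afterwards, a unit pulse in $y_2$. Record all nonzero windows. Then $WW^\top=\Gamma\Gamma^\top$, so $\|W\|\le7$.

Given $w\in\mathcal W$, set $y(t)=0$ for $t<0$, and continue $w$ with the controller of Step 1 for $t\ge\ell$. The resulting output $y$ satisfies $\Gamma y=w$. The signal $y_2(t)+u_1(t+1)$ vanishes for $t\ge\ell-1$, and has energy at most $2|w|^2$ on $[0,\ell-2]$. By (8) and the Cauchy–Schwarz inequality, $y_2$ has energy at most $51|w|^2$ after time $\ell$. Since $y_1(t+\ell)=u_1(t)$, the total output energy is at most $(2+2\cdot51)|w|^2$. Thus $\sigma_d(W)\ge1/11$.

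Finally, any input stack $u$ extends to some $w\in\mathcal W$ whose outputs vanish except for $y_1(\ell)$, $y_2(\ell-1)$ and $y_2(\ell)$. Then $|w|^2\le34|u|^2$, which gives the bound $1/66$. □

## F Proof of Theorem 4

The space $\mathcal W^\perp$ is spanned by the $r+2$ functionals
$$\varrho=y_1(\ell)-u(0),\qquad\varrho_t=y_2(t+k)-y_2(t)-\theta u(t+1),\quad0\le t\le r.$$
They have disjoint supports, and their squared norms lie in $[2,17/8]$.

*Step 1: $\mu\ge\sqrt r/(3\ell)$.* Use the controller $u(t)=-y_2(t-1)/\theta$. For $w\in\mathcal K_\Sigma(z)$ with $|z|\ge1$, we have $\varrho_t=y_2(t+k)$. Therefore
$$e^2:=|\varrho|^2+\sum_{t=k}^\ell|y_2(t)|^2\le\tfrac{17}8\operatorname{dist}(w,\mathcal W)^2.$$
Write $|y_1|,|y_2|,|u|$ for norms over the window. Since moduli are nondecreasing in time,
$$|y_2|^2\le\frac\ell r\sum_{t=k}^\ell|y_2(t)|^2,\qquad|u|^2\le\ell|y_2|^2,\qquad|u(0)|^2\le|y_2|^2,$$
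and $|y_1|^2\le2(\ell+1)(|\varrho|^2+|y_2|^2)$. Adding these gives
$$|w|^2\le3(\ell+1)\frac\ell r\,e^2\le\frac{9\ell^2}r\operatorname{dist}(w,\mathcal W)^2.$$
As $W$ is an isometry onto $\mathcal W$, the claim follows.

*Step 2: success implies $\epsilon<3/\ell$.* Take $\Sigma$ and $G$ from Lemma 2, and put $\mathcal G=\operatorname{im}G$. The rank condition shows that $\mathcal R:=(\mathcal W+\mathcal G)^\perp$ has dimension two.

Let $z_1,\dots,z_k$ be the $k$-th roots of unity. Each $\mathcal K_\Sigma(z_j)$ has dimension two, so it contains some $w_j=\Lambda(z_j)c_j$ with $|c_j|=1$ on which $\varrho$ vanishes. Note that $|w_j|^2\ge\ell$.

Each signal in a window has at most $\ell+1\le2k$ samples. Parseval's identity thus gives $\sum_j|g^\top w_j|^2\le2k|g|^2$ for every real $g$. Consequently
$$\sum_j|\pi_{\mathcal G}w_j|^2\le2kr.$$

A real unit vector in $\mathcal W^\perp$ has the form $\alpha\varrho+\sum_t\alpha_t\varrho_t$, with $\sum_t\alpha_t^2\le1/2$. Its value on $w_j$ has modulus at most $\theta|\sum_t\alpha_tz_j^t|$. Since $r<k$, Parseval's identity gives
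$$\sum_j|\pi_{\mathcal R}w_j|^2\le\theta^2k.$$

Hence some $j$ satisfies
$$\frac{|\pi_{\mathcal G}w_j|^2}{2r}+\frac{|\pi_{\mathcal R}w_j|^2}{\theta^2}\le2.$$
Write $w_j=b+g+\rho$, with $b\in\mathcal W$, $g\in\mathcal G$ and $\rho\in\mathcal R$. Then $|\rho|\le\sqrt2\,\theta$ and
$$|b|^2\ge|w_j|^2-|\pi_{\mathcal G}w_j|^2-|\rho|^2\ge\ell-4r\ge\ell/2.$$

Let $\mathcal V$ be the subspace given by Lemma 2 at $z_j$. Both $\mathcal V$ and $\mathcal W$ have dimension $d$, and $W$ is an isometry onto $\mathcal W$. So $|\pi_{\mathcal V}b|\ge\epsilon|b|/\sqrt2$. On the other hand, $\mathcal V$ is orthogonal to $w_j$ and $g$, so $|\pi_{\mathcal V}b|\le|\rho|$. Therefore
$$\epsilon\le\frac{2\sqrt2}{\ell}<\frac3\ell\le\frac{9\mu}{\sqrt r}.\qquad\square$$
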